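# Parametric Adaptive Learning in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning model of Heller and Sarin (2000) in finite zero-sum games. A player gives weight $\delta$ to the payoffs of actions she did not play, counts each period as $\gamma\in(0,1]$ units of experience with them, and forgets nothing. Against nature, every rule with $\delta=\gamma$ learns the best action. We show that fictitious play ($\delta=\gamma=1$) is nevertheless the only rule in this family that always learns minimax. For every $\delta=\gamma<1$, however close to one, there is an open set of zero-sum games in which asymptotically myopic players who experiment cycle forever with positive probability, one of them using strictly dominated actions 99 percent of the time. These games are large and the margins of dominance are small. We also extend Robinson's theorem to the whole family, with an error that is at most linear in the distance from fictitious play and independent of the number of actions. For a common rule with $\gamma\ge1/2$ we determine the worst-case error up to a constant factor.

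## 1 Introduction

Robinson (1951) proved that two fictitious players learn to play any finite zero-sum game: the frequencies of their actions approach minimax strategies. A fictitious player treats the payoff she would have earned from an unplayed action exactly like a payoff she has received. Experimental subjects appear to give it less weight (Camerer and Ho 1999), and many agents observe it only occasionally. It is therefore important to know how much of Robinson's theorem rests on equal treatment.

Heller and Sarin (2000) provide a model suited to this question. Their agent ranks each action by its score, the ratio of its accumulated payoff to her accumulated experience with it. For an unplayed action the payoff is multiplied by $\delta$ and the experience by $\gamma$. In repeated decision problems without forgetting, they find that behavior is governed by $\delta/\gamma$. If $\delta\ne\gamma$ the scores are distorted. If $\delta=\gamma>0$ every score converges to the true expected payoff, so the whole diagonal behaves like fictitious play. They leave the analysis of games open.

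We carry out this analysis for zero-sum games, for all rules with $\gamma>0$ and no forgetting. The first result is positive. Suppose that expected payoffs lie in $[-1,1]$, that the players are asymptotically myopic, and that all their parameters are within $\Delta$ of one. Then, in the long run, the total gain available from best responses to the empirical frequencies is at most $16\Delta$, whatever the size of the game.

The main result is that this error does not vanish on the diagonal. For any $\delta=\gamma<1$ and $\varepsilon>0$ we construct an open set of zero-sum games with a stable learning cycle. Players who experiment are caught in it with positive probability from any initial scores. One player's frequencies then stay at total variation distance at least $1-\varepsilon$ from all his minimax strategies. The other uses strictly dominated actions in at least a fraction $1-\varepsilon$ of the periods. The games depend on $\gamma$ and $\varepsilon$.

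Together the results characterize fictitious play within this family. They also show that, near fictitious play, the worst-case error is proportional to the distance from the point $(1,1)$. The ratio $\delta/\gamma$, which organizes behavior against nature, does not do so against an opponent.

The cycle has a simple cause. Under fictitious play in continuous time, each player's highest cumulative score grows at the rate of her realized payoff. In a zero-sum game the sum of these two scores is constant, and this forces convergence. Now let $\delta<1$, and give a player several similar actions that are all losing. The one she uses loses score fastest, so she rotates among them. Each is charged the full loss only part of the time. Her best score therefore understates her loss, while her opponent records his whole gain. Her own gains are not diluted, because she stays with a winning action. We build a game in which this discrepancy recurs often enough to sustain a cycle.

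The positive literature on zero-sum games covers fictitious play with vanishing errors (Leslie and Collins 2006), stochastic fictitious play (Hofbauer and Sandholm 2002), and payoff-based rules that correct for how often each action is sampled (Leslie and Collins 2005). Hopkins (2002) finds close similarities between reinforcement and belief learning, and Pangallo et al. (2022) classify experience-weighted attraction dynamics in $2\times2$ games. Daskalakis and Pan (2014) and Abernethy, Lazarsfeld and Wibisono (2026) show that fictitious play can be slow in zero-sum games. In our examples there is no convergence at all.

The closest antecedent is Banchio and Mantegazza (2023). In a fluid approximation of constant-step learning, they show that updating different actions at different speeds can sustain a dominated action in the prisoner's dilemma. There the players gain jointly from it, whereas here no joint gain exists. Cycles of geometrically growing length go back to Shapley's (1964) nonzero-sum example. We take the device of adding slightly inferior copies of an action from Hofbauer and Sandholm (2011). Our upper bound adapts the Lyapunov argument for best response dynamics (Harris 1998, Hofbauer and Sorin 2006). The passage between discrete and continuous time follows ideas in Benaïm (1999) and Benaïm, Hofbauer and Sorin (2005), although we prove what we use.

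Section 2 describes the rules, Section 3 contains the results and proofs, and Section 4 treats missing observations and other variants.

## 2 The Model

Two players, Row and Column, have finitely many actions. In period $t$ they choose $i_t$ and $j_t$. A state $\omega_t$ is drawn from a fixed distribution on a finite set, independently of the past and of the current actions. Row receives $\pi(i_t,j_t,\omega_t)$ and Column receives its negative. Let $A_{ij}$ be the expectation of $\pi(i,j,\omega)$.

For each action $k$, Row keeps a score $s^k_t$ and an amount of experience $N^k_t$. The initial scores are arbitrary and $N_0^k>0$. Writing $I(k,i)$ for the indicator of $k=i$, she updates by

$$N^k_t=N^k_{t-1}+\gamma+(1-\gamma)I(k,i_t),$$

$$N^k_ts^k_t=N^k_{t-1}s^k_{t-1}+\big(\delta+(1-\delta)I(k,i_t)\big)\,\pi(k,j_t,\omega_t).$$

Column does the same with his own payoffs and parameters $\delta',\gamma'$. Throughout, $\delta,\delta'\ge0$ and $\gamma,\gamma'\in(0,1]$. This is the cluster of Section 3.2 of Heller and Sarin, in which their memory parameter is $\rho=1$.

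Given the past, the players randomize independently. The first definition follows Fudenberg and Kreps (1993).

**Definition 1** A player is *myopic* if she always chooses an action with the highest score. She is *asymptotically myopic* if there are numbers $\varepsilon_t\to0$ such that, after every history, the expected score of her choice in period $t$ is within $\varepsilon_t$ of the highest. She *experiments* if every action has positive probability after every history.

The rule of Heller and Sarin that tries each action with probability of order $1/t$ has both of the last two properties.

**Definition 2** Let $x_t$ and $y_t$ be the frequencies of Row's and Column's actions in the first $t$ periods. The *gap* is

$$G_t=\max_i\,(Ay_t)_i-\min_j\,(x_tA)_j .$$

The gap is nonnegative. It tends to zero exactly when both frequencies approach the sets of minimax strategies.

## 3 Analysis

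We first remove the noise and the initial conditions. Let $Z=(Z_{ij})$ be a nonzero array of nonnegative numbers, with sum $|Z|$, recording the time spent at each profile. Put

$$W_k(Z)=\sum_{i,j}Z_{ij}\big(\delta+(1-\delta)I(k,i)\big)A_{kj},\qquad N_k(Z)=\sum_{i,j}Z_{ij}\big(\gamma+(1-\gamma)I(k,i)\big).\tag{1}$$

The *ideal score* is $S_k=W_k/N_k$. It depends only on $Z/|Z|$. Define $W'_j,N'_j,S'_j$ for Column in the same way, using $-A$. The *loss* of a profile is

$$\ell(Z;i,j)=\big(\max_kS_k-S_i\big)+\big(\max_kS'_k-S'_j\big).$$

Let $Z_t$ count the profiles of the first $t$ periods, interpolated linearly between integers. The loss in period $t+1$ is $\ell(Z_t;i_{t+1},j_{t+1})$.

**Definition 3** An *ideal path* is a Lipschitz function $Z(t)$ on an interval of positive times such that $|Z(t)|=t$ and, for almost every $t$, $\dot Z(t)$ is a probability distribution on the profiles that have zero loss at $Z(t)$.

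This allows any correlation among tied actions, as rapid switching in discrete time may require.

**Lemma 1** *(a) If both players are asymptotically myopic, the total loss up to period $T$ is almost surely $o(T)$.*

*(b) Let $A^n\to A$, $t_n\to\infty$ and $0<t_-<t_+$. For each $n$ take a sequence of profiles, with counts $Z^n_t$, whose total loss in the game $A^n$ between $t_-t_n$ and $t_+t_n$ is $o(t_n)$. Then a subsequence of the functions $t\mapsto Z^n_{t_nt}/t_n$ converges uniformly on $[t_-,t_+]$ to an ideal path for $A$.*

**Proof.** (a) The difference $N^k_ts^k_t-W_k(Z_t)$ is a martingale with bounded increments, $N_t^k-N_k(Z_t)$ is constant, and $N_k(Z_t)\ge\gamma t$. Hence $s^k_t-S_k(Z_t)\to0$ almost surely. The shortfall of the chosen action's actual score from the highest is bounded and has conditional mean at most $\varepsilon_t$. By the strong law for martingales, these shortfalls sum to $o(T)$. The same holds for Column.

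(b) The rescaled functions are uniformly Lipschitz. Along a subsequence they converge uniformly to some $Z$, and their derivatives converge weakly. The loss is continuous in the array and the matrix. Thus $\int\sum_{i,j}\dot Z_{ij}\,\ell(Z;i,j)\,dt=0$, and the integrand is nonnegative. ■

If Column has one action and $\delta=\gamma$, Row's ideal scores are her expected payoffs. Part (a) then recovers the finding that every diagonal rule learns to optimize against nature.

### 3.1 $\delta\ge0;\ \gamma\in(0,1]$

We begin with the whole family. Near fictitious play, both the scores and their rates of change are close to those of a fictitious player. The second fact gives a bound in which the number of actions plays no part. Let

$$\Delta=\max\{|1-\delta|,\ 1-\gamma,\ |1-\delta'|,\ 1-\gamma'\}.$$

**Proposition 1** *Let both players be asymptotically myopic. From any initial conditions, almost surely:*

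*(a) if all $|A_{ij}|\le1$, then $\limsup G_t\le16\Delta$;*

*(b) if $\delta=\gamma$ and $\delta'=\gamma'$, then $\limsup G_t\le(1-\gamma_0^3)(\max A-\min A)$, where $\gamma_0=\min\{\gamma,\gamma'\}$.*

**Proof.** Apply Lemma 1 along times at which $G_t$ tends to its upper limit. It then suffices to bound the gap at time 1 on ideal paths defined on $[t_-,1]$, with an error that vanishes as $t_-\to0$.

Write $\zeta=\dot Z(t)$, with marginals $\zeta^1,\zeta^2$, and put $g=\zeta^1A\zeta^2$ and $n_k=N_k(Z)/t\in[\gamma,1]$. Almost everywhere,

$$n_k\,t\dot S_k=W_k(\zeta)-S_kN_k(\zeta).\tag{2}$$

Let $M=\max_kS_k$, $M'=\max_jS'_j$ and $H=M+M'$. For almost every $t$, each $k$ in the support of $\zeta^1$ satisfies $S_k=M$. It also satisfies $\dot S_k=\dot M$, because $M-S_k$ is then at a minimum.

(a) The gap never exceeds 2, so assume $\Delta\le1/8$. For every probability distribution $\zeta$ we have $|W_k(\zeta)-(A\zeta^2)_k|\le\Delta$ and $1-\Delta\le N_k(\zeta)\le1$. Hence $|S_k|\le9/7$ and

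$$\big|W_k(\zeta)-S_kN_k(\zeta)-\big((A\zeta^2)_k-S_k\big)\big|\le\tfrac{16}7\Delta.\tag{3}$$

By (2), $|t\dot S_k|\le\frac87(\frac98+\frac97)<3$. So replacing $n_k$ by 1 in (2) costs at most $3\Delta$. Averaging over $k$ with weights $\zeta^1$, and doing the same for Column, gives

$$t\dot M\le g-M+\tfrac{37}7\Delta,\qquad t\dot M'\le-g-M'+\tfrac{37}7\Delta .$$

The derivative of $tH$ is therefore at most $\frac{74}7\Delta$, and $H(1)\le\frac{74}7\Delta+3t_-$. Taking $\zeta=Z(1)$ in (3) shows that the gap is at most $H(1)+\frac{32}7\Delta$. Since $106/7<16$, part (a) follows.

(b) Ideal scores are now weighted averages of payoffs, with weights in $[\gamma_0,1]$. We may therefore rescale $A$ to lie in $[0,1]$. Then $M$ and $K=-M'$ lie in $[0,1]$, and $H=M-K$. Split each weight into $\gamma_0$ and a remainder of at most $1-\gamma_0$. Averaging (2) gives, for some $n,n'\in[\gamma_0,1]$,

$$n\,t\dot M\le X:=\gamma_0g+1-\gamma_0-M,\qquad -n'\,t\dot K\le X':=K-\gamma_0g .$$

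Here $X+X'=1-\gamma_0-H$, and each of $X,X'$ is at most $1-H$. If $H>1-\gamma_0^2$, at most one of them is positive, so

$$t\dot H\le X+X'+\Big(\frac1{\gamma_0}-1\Big)(1-H)=\frac{1-\gamma_0^2-H}{\gamma_0}.$$

Thus $H(1)\le1-\gamma_0^2+t_-$.

Let $x,y$ be the marginals of $Z(1)$. The weighted sum of $A_{kj}-M$ is nonpositive for each $k$. Raising all the weights to one adds at most $(1-\gamma_0)(1-M)$. Hence $(Ay)_k\le\gamma_0M+1-\gamma_0$, and likewise $(xA)_j\ge\gamma_0K$. The gap is at most $\gamma_0H(1)+1-\gamma_0\le1-\gamma_0^3+t_-$. ■

At $\Delta=0$ this is Robinson's theorem.

### 3.2 $\delta\in(0,1);\ \gamma\in(0,1]$

This cluster contains every diagonal rule except fictitious play. Only Row needs to belong to it. Column may use the same rule or may be a fictitious player.

**Proposition 2** *Let $\delta\in(0,1)$, let $\gamma,\delta',\gamma'\in(0,1]$, and let $\varepsilon\in(0,1)$. There are $\kappa>0$, finite action sets, and a nonempty open set of matrices $A$ with entries in $[-1,1]$ for which the following holds. If both players are asymptotically myopic and experiment, then from any initial conditions there is positive probability that all of the following occur:*

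*(i) $\liminf G_t\ge\kappa(1-\delta)$;*

*(ii) $y_t$ does not converge, and for large $t$ its total variation distance from every minimax strategy of Column is at least $1-\varepsilon$;*

*(iii) for large $t$, $x_t$ gives weight at least $1-\varepsilon$ to actions that are strictly dominated, in $A$, by pure actions.*

*For myopic players the same conclusion holds from a nonempty open set of initial conditions. The constant $\kappa$ depends only on $\varepsilon$ and on a positive lower bound for the four parameters.*

The games are perturbations of the following matrix $A^\circ$. For each integer $r$ modulo a large number $m$, Column has an action $c_r$. Row has an action $a_r$ and $L\ge2$ identical actions $d_r^1,\dots,d_r^L$. With $\beta\in(1/2,1)$ and a small $\eta>0$, her payoffs are:

| | $c_r$ | $c_{r+1}$ | other columns |
|---|---|---|---|
| $a_r$ | $1$ | $-1$ | $0$ |
| $d_r^l$ | $\beta$ | $-\eta$ | $0$ |

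Play will follow the pattern

$$(a_0,c_0)\to(a_0,c_1)\to(d^l_0,c_1)\to(a_1,c_1)\tag{4}$$

and then repeat it with every index raised by one. Row wins with $a_0$ until Column escapes. She then limits her losses by rotating among the $d_0^l$, until she notices $a_1$. The rounds lengthen geometrically, so an action's earlier use is negligible by the time play returns to it.

We first study one round in isolation. Call $a_0,d_0^l,a_1,d_1^l$ and $c_0,c_1,c_2$ the *local* actions. A *local path* is defined like an ideal path, with two changes. Only local actions are available, and the quantities $W,N,W',N'$ start from prescribed values, to which the contributions (1) of later play are added. Local paths do not depend on $m$.

The *standard path* with data $(b,q)$ starts at time 1 from

$$W_{a_0}=\delta b,\qquad W_{d_0^l}=\delta\beta b,\qquad W'_{c_0}=q,\qquad N'_{c_0}=\gamma'+(1-\gamma')b .$$

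Every other local $W$ or $W'$ is zero, every $N$ is $\gamma$, and every other $N'$ is $\gamma'$. Thus $b$ is the time already spent on $c_0$. The path spends times $u,v,w$ in the first three phases of (4), sharing the third equally among the $L$ copies at each instant. It then stays at $(a_1,c_1)$.

Put $t_1=1+u$, $t_2=t_1+v$, $t_3=t_2+w$, and

$$h=\frac{1-\gamma}\gamma,\qquad h'=\frac{1-\gamma'}{\gamma'},\qquad P=\beta(b+u)-\eta v,\qquad p=\eta(1-\delta)\Big(1-\frac1L\Big).$$

The durations are determined by three ties: $c_0$ with $c_1$ at $t_1$, $a_0$ with $d_0^l$ at $t_2$, and $d_0^l$ with $a_1$ at $t_3$. By (1), these read

$$\begin{aligned}q-u&=\delta'u\,\big(1+h'(b+u)/t_1\big),\\ \delta b+u-v&=\delta P\,\big(1+h(u+v)/t_2\big),\\ \delta P-(\eta-p)w&=\delta(v+w)\big(1+hw/(Lt_3)\big).\end{aligned}\tag{5}$$

In the third phase Column records gains at rate $\eta$, while each $d_0^l$ is charged at rate $\eta-p$. After dividing by $t_3$ and shifting indices, the next round has data

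$$F(b,q)=(b_+,q_+)=\Big(\frac{v+w}{t_3},\ \frac{\delta'u+v+\eta w}{t_3}\Big).$$

In the next two lemmas, $\beta$, $L$ and a positive lower bound for the four parameters are fixed. The meaning of "small $\eta$" and the constants in $O(\cdot)$ depend only on these.

**Lemma 2** *For small $\eta$ there is a point $(b^*,q^*)$ near which (5) has a smooth positive solution $(u,v,w)$, and which is fixed by $F$. It has arbitrarily small compact neighborhoods that $F$ maps into their interiors. At the fixed point, each of $b^*,q^*,u,v,w$ lies between two positive constant multiples of $p$, and $w/(u+v+w)=2\beta-1+O(\eta)$.*

**Proof.** Let $E=\delta b+q$ and $E_+=\delta b_++q_+$. Adding the equations in (5) gives

$$t_3E_+=E+pw-J,\qquad J=\frac{\delta'h'u(b+u)}{t_1}+\frac{\delta hP(u+v)}{t_2}+\frac{\delta h(v+w)w}{Lt_3}.\tag{6}$$

Use coordinates $\xi=b/E$ and $E$. Write $(u,v,w)=E(\hat u,\hat v,\hat w)$ and $J=E^2\hat J$, and treat $\eta$ and $p$ as independent parameters. After division by $E$, the system (5) is smooth at $E=\eta=p=0$, where it becomes

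$$\hat u=\frac{1-\delta\xi}{1+\delta'},\qquad \hat v=\delta\xi+\hat u-\delta\beta(\xi+\hat u),\qquad \hat v+\hat w=\beta(\xi+\hat u).$$

This is triangular and nonsingular in $(\hat u,\hat v,\hat w)$. These three variables are therefore smooth functions of $(\xi,E,\eta,p)$ nearby. By (6), the map $F$ takes the form

$$\xi_+=\frac{\hat v+\hat w}{1+p\hat w-E\hat J},\qquad E_+=E+\frac{E\,(p\hat w-ED)}{t_3},\qquad D=\hat u+\hat v+\hat w+\hat J .$$

At $E=\eta=p=0$ the first component is affine in $\xi$, with slope $\beta\big(1-\delta/(1+\delta')\big)\in(0,\beta)$. At its fixed point,

$$\hat u=\hat v=\Big(1+\delta'+\frac{\delta\beta}{1-\beta}\Big)^{-1},\qquad \xi=\frac{\beta}{1-\beta}\,\hat u,\qquad \hat w=\frac{2\beta-1}{1-\beta}\,\hat u .$$

These numbers are positive and $\hat J\ge0$, so $D>0$. Also $\hat w/(\hat u+\hat v+\hat w)=2\beta-1$.

At this point the equations $\xi_+-\xi=0$ and $p\hat w-ED=0$ have a triangular nonsingular Jacobian in $(\xi,E)$. The implicit function theorem gives a fixed point of $F$ with $E=p\hat w/D$ whenever $0<p\le\eta$ and $\eta$ is small. This proves the claims about sizes. The estimates are uniform because the four parameters range over a compact set, on which everything above is smooth, including at $\delta=1$.

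At the fixed point,

$$\Big|\frac{\partial\xi_+}{\partial\xi}\Big|\le\beta+O(\eta),\quad \frac{\partial\xi_+}{\partial E}=O(1),\quad \frac{\partial E_+}{\partial\xi}=O(p^2),\quad \frac{\partial E_+}{\partial E}=1-\frac{p\hat w}{t_3}+O(p^2).$$

For small $\eta$ the derivative is thus a strict contraction in the norm $p^{3/2}|d\xi|+|dE|$. Small closed balls in this norm are the required neighborhoods. ■

Let $\lambda>1$ be the value of $t_3$ at the fixed point, and let $\tau^*$ be half the value of $u$ there. We now check that the players must follow the standard path, from the middle of one first phase to the middle of the next.

**Lemma 3** *For small $\eta$ there are $\sigma,\sigma'>0$ such that, for all $(b,q,\tau)$ near $(b^*,q^*,\tau^*)$, the following hold on $[1+\tau,\ t_3(1+\tau^*)]$.*

*(a) The standard path is the only local path from its position at time $1+\tau$, on this interval or any initial part of it.*

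*(b) Only the profiles in (4) are ever pairs of best local actions.*

*(c) The best local scores of Row and Column exceed $\sigma$ and $\sigma'$, respectively.*

*(d) At the final time, $a_0$ and the $d_0^l$ have scores below $\sigma$, and $c_0$ has score below $\sigma'$.*

**Proof.** The interval has length $O(\eta)$. Whatever is played, all local scores are $O(\eta)$, $N=\gamma+O(\eta)$ and $N'=\gamma'+O(\eta)$. Against a pure action of Column, therefore, $\gamma\dot S_k$ equals the payoff of $k$ times a weight in $[\delta,1]$, plus $O(\eta)$. The corresponding statement holds for Column. In particular, a payoff of $\pm1$ or $\pm\beta$ moves a score at a rate bounded away from zero. A payoff of $0$ or $\pm\eta$ moves it at rate $O(\eta)$.

In the first phase, $a_0$ starts above $d_0^l$ and rises faster, while $a_1$, $d_1^l$ and $c_2$ have score zero. Against $a_0$, the score of $c_0$ falls and that of $c_1$ rises, whichever is played. They cross at $t_1$, and Column must switch.

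Against $c_1$, the differences $S_{a_0}-S_{d_0^l}$ and $S_{d_0^l}-S_{a_1}$ are strictly decreasing, whatever Row plays. On the standard path they vanish at $t_2$ and at $t_3>t_2$. So Row must leave $a_0$ for the copies at $t_2$.

The copies then have equal $W$ and equal $N$. While their scores are positive, a copy that has been used longer has a strictly lower score, since its $W$ is smaller ($\delta<1$) and its $N$ is no smaller. Only the least used copies can be played. The difference between the largest and the smallest use cannot increase while it is positive, so it stays zero. The copies are therefore used equally until $t_3$, when Row must switch to $a_1$.

The actions $d_1^l$ rise more slowly than $a_1$ and are never best. Between $t_1$ and $t_3$, the score of $c_0$ falls at a rate bounded away from zero. That of $c_1$ is positive, and either rises or moves at rate $O(\eta)$. Hence Column stays at $c_1$. After $t_3$ the first phase repeats with data $F(b,q)$, provided $c_0$ does not return.

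Now take the fixed point. Row's best score rises in the first phase and falls in the next two, returning at $t_3$ to its value at time 1. That positive value is its minimum. After $t_3$, the actions $a_0$ and $d_0^l$ receive negative payoffs, so they end strictly below it.

Column's best score falls in the first phase, rises in the second, and moves monotonically toward $\eta$ in the third. It returns at $t_3$ to its value at time 1. Its minimum is therefore its positive value at $t_1$. After $t_1$, the action $c_0$ receives nonpositive payoffs and stays strictly below this minimum, so it does not return.

Choose positive $\sigma,\sigma'$ just below the two minima. All the strict inequalities used persist for nearby $(b,q,\tau)$. ■

We next return to the full game. Choose $\beta$ and $L$ with $(2\beta-1)(1-1/L)>1-\varepsilon/8$. Then fix $\eta$ so small that Lemmas 2 and 3 apply and, at the fixed point,

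$$\lambda^2<1+\frac\varepsilon4,\qquad \frac{(1-1/L)\,w}{(\lambda-1)(1+\tau^*)}>1-\frac\varepsilon4 .\tag{7}$$

Put $\mu=\lambda^{1/3}$. For an array with $|Z|=1$, let $z$ be the mass of $(a_0,c_0)$ and $Y$ the mass of column $c_0$. For $z<1$, define

$$\tau=\frac z{1-z},\qquad b=\frac{Y-z}{1-z},\qquad q=\frac{W'_{c_0}(Z)+z}{1-z}.$$

These formulas recover the data of a round from a point in its first phase.

Write the index of a row as $r\in\{0,\dots,m-1\}$ and that of a column as $s\in\{1,\dots,m\}$, so that $c_m=c_0$. The *rank* of a profile is $\min\{r,s\}$. The earlier use of actions that will soon be needed is measured by

$$\Psi(Z)=\sum_{(i,j)\ne(a_0,c_0)}\mu^{-\operatorname{rank}(i,j)}Z_{ij}.$$

Let $B$ be a neighborhood from Lemma 2, let $B'$ be a compact interval around $\tau^*$, and let $\theta>0$. Let $U_0$ be the set of arrays that, once normalized, satisfy the following in the game $A^\circ$:

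- $(b,q,\tau)$ is in the interior of $B\times B'$;
- $\Psi<\theta$;
- all nonlocal rows have scores below $\sigma$, and all nonlocal columns have scores below $\sigma'$.

Define $U_r$ by shifting indices. These sets are relatively open.

A stretch of a path from $t$ to $t'$ is a *lap from $r$* if:

- it ends in $U_{r+1}$, and $\mu^2<t'/t<\lambda^2$;
- the profiles $(d_r^l,c_{r+1})$ with $l\ge2$ take up more than a fraction $1-\varepsilon/4$ of it;
- throughout, the cumulative frequency of $c_r$ exceeds $b^*/2$ and that of $c_{r+2}$ is below $b^*/4$.

**Lemma 4** *Choose $B$ and $B'$ small, then $\theta$ small. For all large $m$, the sets $U_r$ are nonempty, and every ideal path for $A^\circ$ on $[t,2t]$ that starts in the closure of $U_r$ begins with a lap from $r$.*

**Proof.** Take $r=0$, and rescale time so that the path starts at $1+\tau$. Apart from $(a_0,c_0)$, the profiles of rank at most 2 have total frequency at most $\mu^2\theta$. By (1), the local values of $W,N,W',N'$ are then within $O(\theta)$ of those on the standard path with data $(b,q)$ at time $1+\tau$. This estimate does not depend on $m$.

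Let $T=t_3(1+\tau^*)$. As in Lemma 1(b), limits of local paths are local paths. Lemma 3(a) and the compactness of $B\times B'$ therefore imply the following: as $\theta\to0$, every local path from such values, on any initial part of $[1+\tau,T]$, is uniformly close to the standard path. For small $\theta$ it inherits properties (b)–(d) of Lemma 3. This choice of $\theta$ does not depend on $m$.

The ideal path is a local path until some nonlocal action becomes best. Until then it uses only the profiles in (4), at which every nonlocal action has a nonpositive payoff. So $W_k-\sigma N_k$ strictly decreases for each nonlocal row, and $W'_j-\sigma'N'_j$ strictly decreases for each nonlocal column. After the starting time their scores are below $\sigma$ and $\sigma'$, while the best local scores exceed these levels. Hence the path is local up to $T$.

At $T$, shift indices by one. The new $(b,q,\tau)$ is close to $(F(b,q),\tau^*)$, so it lies in the interior of $B\times B'$. Each action that is now nonlocal either was nonlocal before or is covered by Lemma 3(d).

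The shift lowers ranks by at most one. The profiles in the first three phases of (4) now have rank $m-1$, and $(a_1,c_1)$ is omitted from the new $\Psi$. For small $B$ and $B'$, the ratio $T/(1+\tau)$ is close to $\lambda$ and lies in $(\mu^2,\lambda^2)$. The new $\Psi$ is thus at most $\theta/\mu+\mu^{1-m}$, which is below $\theta$ for large $m$. So the path ends in $U_1$.

The second property of a lap follows from (7). For the third, $c_0$ has mass at least $b$, $c_2$ has mass $O(\theta)$, and the total mass is below $\lambda^2<5/4$.

To see that $U_0$ is nonempty, let the indices range for a moment over all integers. For each $k\ge1$, take the round of the fixed point with its indices lowered by $k$ and its durations multiplied by $\lambda^{-k}$. Add these arrays, and add mass $\tau^*$ at $(a_0,c_0)$. The result has mass $1+\tau^*$ and data exactly $(b^*,q^*,\tau^*)$.

An action of index $-k$ had the score described in Lemma 3(d) at time $\lambda^{1-k}(1+\tau^*)$, and it has received nonpositive payoffs since. The other nonlocal actions have score zero. So the conditions on scores hold with a fixed margin. Now delete the rounds with $k>m/2$ and read indices modulo $m$. This changes the data and all scores by $O(\lambda^{-m/2})$, and it leaves $\Psi\le\mu^{-m/2}$. For large $m$ the array lies in $U_0$. ■

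**Proof of Proposition 2.** Choose $n$ with $\mu^{-2n}<\varepsilon/4$. Fix $m$ as in Lemma 4, with $n/m<\varepsilon/8$ and $1/m<b^*/80$.

*Step 1: discrete play.* There is $\varepsilon_0>0$ with the following property. Suppose that $A$ is entrywise within $\varepsilon_0$ of $A^\circ$, that $t>1/\varepsilon_0$ and $Z_t\in U_r$, and that the total loss in $A$ between $t$ and $2t$ is at most $2\varepsilon_0t$. Then play makes a lap from $r$, beginning at $t$ and ending at an integer time.

Otherwise there would be counterexamples with $\varepsilon_0\to0$ and the same $r$. By Lemma 1(b), a subsequence would converge after rescaling to an ideal path for $A^\circ$ starting in the closure of $U_r$. This path makes a lap by Lemma 4. The conditions defining a lap are open, so late members of the subsequence would make one too, a contradiction.

By induction, play makes laps forever if, for some $t_0>1/\varepsilon_0$,

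$$Z_{t_0}\in U_0\quad\text{and the total loss between $t_0$ and $T$ is at most $\varepsilon_0T$ for all $T\ge t_0$.}\tag{8}$$

*Step 2: the games.* In $A^\circ$ the uniform strategy of Column holds Row to $(\beta-\eta)/m$. If his largest probability $y_r$ exceeds $1/m$, then $d_r^1$ earns at least $(\beta-\eta)y_r$, which is more. So the uniform strategy is his only minimax strategy. By upper hemicontinuity, we may reduce $\varepsilon_0$ so that, in every game within $\varepsilon_0$ of $A^\circ$, his minimax strategies give less than $\varepsilon/4$ to any $n$ columns. We also require $\varepsilon_0<b^*/160$.

Consider the matrices at distance less than $\varepsilon_0$ from $A^\circ$ in which each $d_r^1$ strictly dominates $d_r^2,\dots,d_r^L$. They form a nonempty open set.

Suppose play makes laps forever in such a game. During a lap from $r$, the payoffs of $a_r$ and $a_{r+1}$ against $y_t$ in $A^\circ$ sum to $y_t(c_r)-y_t(c_{r+2})>b^*/4$. Also $\min_j(x_tA^\circ)_j\le1/m$. Hence

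$$G_t\ge\frac{b^*}8-\frac1m-2\varepsilon_0\ge\frac{b^*}{10}.$$

By Lemma 2, $b^*$ is at least a constant multiple of $p=\eta(1-\delta)(1-1/L)$. This gives (i), with $\kappa$ depending only on $\varepsilon$ and the lower bound for the parameters.

The frequency of $c_0$ is infinitely often above $b^*/2$ and infinitely often below $b^*/4$, so $y_t$ does not converge. At any late time, the profiles $(d_r^l,c_{r+1})$, $l\ge2$, of the last $n$ completed laps make up a fraction of all past periods that is at least

$$(1-\varepsilon/4)(1-\mu^{-2n})\lambda^{-2}>1-3\varepsilon/4 .$$

They involve only dominated rows and only $n$ columns. This proves (ii) and (iii).

*Step 3: positive probability.* For every large $t_0$ there is a sequence of $t_0$ profiles with $Z_{t_0}\in U_0$. By Chebyshev's inequality, there are states along it for which the martingales $N_t^ks_t^k-W_k(Z_t)$, and their counterparts for Column, are at most $t_0^{2/3}$ in absolute value at $t_0$. This history has positive probability because the players experiment.

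Condition on it. By Azuma's inequality and a union bound, with probability tending to one as $t_0\to\infty$, every martingale in the proof of Lemma 1(a) stays within $t^{2/3}$ of its value at $t_0$ for all $t\ge t_0$. On this event, actual and ideal scores differ by $O(t^{-1/3})$. Taking $\varepsilon_t$ to be the larger of the two players' bounds, the total loss between $t_0$ and $T$ is at most

$$2T\sup_{t\ge t_0}\varepsilon_t+O(T^{2/3}).$$

For large $t_0$ this gives (8).

For myopic players, take any initial conditions with $N_0^k$ and $N_0^ks_0^k$ within 1 of $N_k(Z_{t_0})$ and $W_k(Z_{t_0})$, and similarly for Column. Number the periods from $t_0+1$. The same estimate gives (8), and the fictitious first $t_0$ periods do not affect limiting frequencies.

Finally, halving all payoffs, and $\kappa$ with them, puts the matrices in $[-1,1]$. ■

Equation (6) shows what separates these rules from fictitious play. For two fictitious players $p=J=0$, so $E$ shrinks in proportion to elapsed time and the cycle dies out. For $\delta<1$, the term $pw$ replenishes it in every round. As $\delta\to1$ this term becomes small, but the share of dominated play does not.

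### 3.3 $\delta=\gamma=1$

We can now locate fictitious play within the family. When both players use $(\delta,\gamma)$, let $\Gamma(\delta,\gamma)$ be the worst long-run gap. That is, it is the supremum of the numbers $g$ such that $\limsup G_t\ge g$ with positive probability, for some game with $|A_{ij}|\le1$, some initial conditions and some asymptotically myopic behavior.

**Proposition 3** *(a) For myopic players, $G_t\to0$ almost surely in every finite zero-sum game and from all initial conditions if and only if $\delta=\gamma=\delta'=\gamma'=1$.*

*(b) There is an absolute constant $\kappa_0>0$ such that, for all $\delta\ge0$ and $\gamma\in[1/2,1]$,*

$$\kappa_0\min\{\Delta,1\}\le\Gamma(\delta,\gamma)\le16\min\{\Delta,1\}.$$

**Proof.** Sufficiency in (a) and the upper bound in (b) follow from Proposition 1(a), together with $\Gamma\le2$.

Off the diagonal we use the lock-in found by Heller and Sarin. Give Column one action and Row two. If $\delta<\gamma$, take sure payoffs $g$ and $1$ with $\delta/\gamma<g<1$, and initial scores $g$ and $\delta/\gamma$. If $\delta>\gamma$, take sure payoffs $-1$ and $-g$ with $\gamma/\delta<g<1$, and initial scores $-1$ and $-\delta g/\gamma$. In both cases the scores never change, Row always takes the worse action, and the gap is $1-g$. Hence

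$$\Gamma(\delta,\gamma)\ge\frac{|\delta-\gamma|}{\max\{\delta,\gamma\}}.\tag{9}$$

Convergence in all games thus requires $\delta=\gamma$ and $\delta'=\gamma'$. If either value is below one, Proposition 2 applies, after exchanging the players if necessary. This proves (a).

For (b), the right side of (9) is at least $1/2$ if $\delta>2$. It is at least $\Delta/8$ if $\delta\le2$ and $|\delta-\gamma|\ge\Delta/4$. In the remaining case $|\delta-\gamma|<\Delta/4$, which forces $\delta<1$ and $1-\delta\ge3\Delta/4$. Moreover $\Delta\le1-\gamma+\Delta/4$, so $\Delta\le2/3$ and $\delta\ge1/3$. Proposition 2, with $\varepsilon=1/2$ and lower bound $1/3$, gives $\Gamma\ge3\kappa\Delta/4$. ■

## 4 Extensions

The diagonal has a purely statistical interpretation. Suppose a player observes each forgone payoff independently with probability $\gamma$, and ranks actions by the mean of what she has observed, her initial score counting as one observation. Her sums and counts differ from (1), with $\delta=\gamma$, by martingales with bounded increments. Lemma 1(a) and Step 3 above are therefore unchanged, and Propositions 1 and 2 apply. Robinson's theorem can thus fail for sample means when an arbitrarily small fraction of forgone payoffs is missing at random.

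Second, Heller and Sarin suggest replacing the perceived payoff $\delta\pi$ by a nonlinear function $f(\pi)$. Fictitious play remains the only rule with the property in Proposition 3(a). To see this, suppose $f(\pi)\ne\gamma\pi$ for some $\pi$. Offer two sure payoffs, $\pi$ and a number $g$ strictly between $\pi$ and $f(\pi)/\gamma$. If $g<\pi$, the player can be locked into $g$ as before. If $g>\pi$, the frequency of $g$ cannot tend to one, since the other score would then tend to $f(\pi)/\gamma>g$. So $f(\pi)=\gamma\pi$ is necessary, and Proposition 3 applies.

Third, Step 3 needs only that $\limsup\varepsilon_t$ lie below a positive number that depends on the game. The cycle therefore survives logit choice with a small fixed noise level. Under the same choice rule, fictitious play converges in zero-sum games (Hofbauer and Sandholm 2002).

Several questions remain. We have not determined the smallest games in which a diagonal rule fails, or whether failure can have probability one from all initial conditions. The exact value of $\Gamma$ is also open, and we have not treated rules with $\gamma=0$ or with forgetting.
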